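\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bi}{\bm i}
\newcommand{\bs}{\bm\sigma}
\newcommand{\dd}{\,\mathrm d}

\title{Attainable sensitivity indices and the size of the active set\\ for bounded functions with low-order interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which global sensitivity indices a bounded function on $[-1,1]^d$ can have if its ANOVA terms of order greater than $s$ vanish. For a product weight whose univariate density is bounded below, we determine the least uniform norm that is compatible with prescribed variances of all terms. We do so for every $s$ when the bandwidth is unrestricted, and for $s=2$ at every polynomial bandwidth $N$. For all $s$ and $N$ and small $\delta$, we show that the number of terms needed for squared error $\delta$ on the unit ball has the order $\min\{d,\delta^{-1}\}\min\{d,N+\delta^{-1}\}^{s-1}$. All constants depend only on $s$ and the lower bound of the density.
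\end{abstract}

\section{Introduction}\label{sec:int}

A function of many variables can be learned from scattered data, and the result can be interpreted, if few terms of its analysis of variance (ANOVA) decomposition matter. Potts and Schmischke \cite{PS} turned this into a two-step method for polynomial bases. They first fit all terms of order at most $s$ with polynomials of a fixed bandwidth. They then keep the terms whose global sensitivity index exceeds a threshold, the \emph{active set}, and fit again. The second step pays off if the variance is concentrated on a small part of the roughly $d^s$ terms.

In $\mathrm L_2$ nothing forces this, since every probability vector is the vector of sensitivity indices of some function. The functions one wishes to learn, however, are usually bounded by a moderate multiple of their standard deviation. We therefore ask: \emph{which sensitivity indices can such a function have, and how large can its active set be?}

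Throughout, $f\colon[-1,1]^d\to\mathbb R$ has no ANOVA terms $f_{\bu}$ of order $|\bu|>s$. The weight is a product weight whose univariate density is bounded below, such as the Chebyshev or the uniform weight. Constants depend only on $s$ and this lower bound. Without a restriction on the bandwidth, we show that the least uniform norm of a function whose terms have prescribed standard deviations $\sigma_{\bu}$ is of the order
\[
 \min_{\pi}\ \sum_{i=1}^d\Big(\sum_{\bu\colon \pi(\bu)=i}\sigma_{\bu}^2\Big)^{1/2},
\]
where $\pi$ assigns to every term one of its variables. For $s=2$ we give the corresponding formula for polynomials of degree less than $N$ in each variable, for every $N\ge2$. For $s\ge3$ and intermediate bandwidths we do not obtain such a formula. We do determine, for all $s$ and $N$, the worst-case size of an active set with small squared error $\delta$ when $\|f\|_\infty\le1$. It is of the order
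\begin{equation}\label{eq:intro}
 \min\{d,\delta^{-1}\}\cdot\min\{d,N+\delta^{-1}\}^{s-1}.
\end{equation}
Thus the bandwidth has no effect on this order until it exceeds $1/\delta$.

The closest earlier work concerns the Bohnenblust--Hille inequality \cite{BH}, which bounds the $\ell_{2s/(s+1)}$ norm of the coefficients by the uniform norm. On the Boolean cube, which corresponds to $N=2$, it is due to Blei \cite{Blei}, see also \cite{DMP}. Eskenazis and Ivanisvili \cite{EI} used it to justify thresholding. In that case the influential variables of a bounded function were studied in \cite{DFKO,FHKL}, and the possible moduli of the coefficients are governed by a classical mixed norm, cf.\ \cite{Var,Blei}.

For products of cyclic groups of order $N$, the inequality was proved in \cite{SVZ,BKSVZ}. The recent papers \cite{DGMMM,PR,SV} treat functions of bounded interaction order and reduce the growth of the constant in $s$, for fixed $N$, to a polynomial one. We fix $s$ and ask for the exact dependence on $N$, $d$ and $\delta$. A coefficient inequality of this type cannot give a count below the order $N^s\delta^{-s}$, and its analogue for whole ANOVA terms cannot give \eqref{eq:intro} either, see Section~\ref{sec:ex}.

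Section~\ref{sec:pre} fixes the notation and derives a pointwise estimate for the ANOVA terms. Section~\ref{sec:att} describes the attainable sensitivity indices. In Section~\ref{sec:act} we bound the variance lost by thresholding and prove \eqref{eq:intro}. Section~\ref{sec:ex} contains examples.

\section{Prerequisites and Notation}\label{sec:pre}

Let $\tilde\omega$ be a probability density on $(-1,1)$ with $\tilde\omega\ge c_0>0$, and let $\omega(\x)=\prod_i\tilde\omega(x_i)$. The norm $\|\cdot\|_2$ refers to these weights, and $\|\cdot\|_\infty$ is the supremum over all points. We fix integers $1\le s\le d$ and put $\D=\{1,\dots,d\}$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $s$ and $c_0$, and $A\asymp B$ if also $B\lesssim A$. The letters $c,C$ denote positive constants of this kind.

For a bounded Borel function $f$ and $\bu\subseteq\D$, let $\mathrm P_{\bu}f$ be obtained by integrating out the variables outside $\bu$. The ANOVA terms are defined at every point by $\mathrm P_{\bu}f=\sum_{\bv\subseteq\bu}f_{\bv}$. They are orthogonal, and $f_{\bu}$ has mean zero in each of its variables. Conversely, a sum of functions of $\x_{\bu}$ with this last property is its own ANOVA decomposition. For $\bu\neq\emptyset$ we put $\sigma_{\bu}=\|f_{\bu}\|_2$. The variance is $\sigma^2(f)=\sum_{\bu\ne\emptyset}\sigma_{\bu}^2$, and the global sensitivity indices \cite{Sob} are $\varrho(\bu,f)=\sigma_{\bu}^2/\sigma^2(f)$. For a family $U$ of subsets of $\D$ we write $\mathrm T_Uf=\sum_{\bu\in U}f_{\bu}$.

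Let $\F_\infty$ be the space of bounded Borel functions with $f_{\bu}\equiv0$ for $|\bu|>s$. For an integer $N\ge2$, the subspace $\F_N$ consists of the polynomials of degree less than $N$ in each variable. This is the space fitted in the first step of \cite{PS}, with superposition threshold $s$ and all bandwidths equal to $N$. We also need the subspace $\mathcal S_N\subseteq\F_\infty$ of functions that are constant on each cell of the uniform grid with $N^d$ cells. Unless stated otherwise, $\bu$ ranges over the sets with $1\le|\bu|\le s$.

The first lemma adapts the Bernstein--Markov argument for $\mathrm L_1$ influences in \cite{BB,FHKL}.

\begin{lemma}\label{lem:point}
Let $f\in\F_\infty$ with $\|f\|_\infty\le1$, and let $\kappa=s\cdot300^s$. Then, for every $\x$,
\[
 \sum_{i\in\D}\Big|\sum_{\bu\ni i}f_{\bu}(\x)\Big|\le\kappa
 \qquad\text{and}\qquad
 \sum_{i\in\D}\Big(\sum_{\bu\ni i}f_{\bu}(\x)^2\Big)^{1/2}\le\kappa .
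\]
\end{lemma}

\begin{proof}
The polynomial $F(\z)=f_\emptyset+\sum_{\bu}f_{\bu}(\x)\prod_{i\in\bu}z_i$ is affine in each variable and has total degree at most $s$. At the vertices of $[0,1]^d$ it takes the values $\mathrm P_{\bv}f(\x)$, so $|F|\le1$ on $[0,1]^d$.

Write $\z\in[-2,2]^d$ as $2\bm p-2\bm q$, where $\bm p,\bm q\in[0,1]^d$ have disjoint supports. Then $|F(\alpha\bm p+\beta\bm q)|\le1$ for $\alpha,\beta\in[0,1]$. By the extremal property of the Chebyshev polynomials, a polynomial of degree at most $s$ that is bounded by $1$ on $[0,1]$ is bounded by $10^s$ on $[-2,2]$. Applying this in $\alpha$ and in $\beta$ gives $|F|\le100^s$ on $[-2,2]^d$.

For $\bm\varepsilon,\bm\eta\in\{\pm1\}^d$ we apply Bernstein's inequality to $\alpha\mapsto F(\bm\varepsilon+\alpha\bm\eta)$ at $\alpha=0$. Maximizing over $\bm\eta$ gives $\sum_i|\partial_iF(\bm\varepsilon)|\le s\cdot100^s$. The choice $\bm\varepsilon=(1,\dots,1)$ yields the first claim. For the second we average over $\bm\varepsilon$ and use that $(\E g^2)^{1/2}\le\mathrm e^s\,\E|g|$ for polynomials $g$ of degree at most $s$ on $\{\pm1\}^d$, see \cite[Theorem 9.22]{OD}.
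\end{proof}

The bandwidth enters the upper bounds only through the dimension of the univariate space. This follows from a change of density as in \cite{Lew}.

\begin{lemma}\label{lem:dens}
Let $N<\infty$, let $f\in\F_N\cup\mathcal S_N$ with $\|f\|_\infty\le1$, and put $b_{\bu}=\sigma_{\bu}^2/(2^s\kappa^2)$. There are a probability measure $\nu$ on $[-1,1]$ and bounded Borel functions $a_{\bu}(\x_{\bu})\ge0$ with $\int a_{\bu}\dd\nu=b_{\bu}$ such that, at every point,
\begin{align}
 \sum_{i\in\D}\Big(\sum_{\bu\ni i}a_{\bu}(\x_{\bu})\Big)^{1/2}&\le1,\label{eq:a1}\\
 \int a_{\bu}(\x_{\bu})\dd\nu(\x_{\bu\setminus\bw})&\le(2N)^{|\bw|}\,b_{\bu}\qquad(\bw\subseteq\bu).\label{eq:a2}
\end{align}
Here and below, $\nu$ also denotes its own tensor powers.
\end{lemma}

\begin{proof}
Let $\varphi_0,\dots,\varphi_{N-1}$ be an orthonormal basis of the univariate polynomials or step functions, respectively. Put
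\[
 \chi=\frac12+\frac1{2N}\sum_k\varphi_k^2,\qquad
 \mathrm d\nu=\chi\,\tilde\omega\dd x,\qquad
 a_{\bu}=\frac{f_{\bu}^2}{2^s\kappa^2\prod_{i\in\bu}\chi(x_i)} .
\]
Then $\int a_{\bu}\dd\nu=b_{\bu}$. Since $\chi\ge1/2$, Lemma~\ref{lem:point} gives \eqref{eq:a1}. Expand $f_{\bu}$ in the tensor basis. By the Cauchy--Schwarz inequality, the $\omega$-integral of $f_{\bu}^2$ over $\x_{\bu\setminus\bw}$ is at most $\sigma_{\bu}^2\prod_{i\in\bw}\sum_k\varphi_k(x_i)^2$. As $\sum_k\varphi_k^2\le2N\chi$, we obtain \eqref{eq:a2}.
\end{proof}

\section{Attainable Sensitivity Indices}\label{sec:att}

We call a family $\bs=(\sigma_{\bu})$ of nonnegative numbers a \emph{profile}. For $2\le N\le\infty$ let
\[
 \Lambda_N(\bs)=\inf\{\|f\|_\infty\colon f\in\F_N,\ \|f_{\bu}\|_2=\sigma_{\bu}\text{ for all }\bu\}.
\]
If $\sum\sigma_{\bu}^2=1$, this is the least ratio $\|f\|_\infty/\sigma(f)$ among the functions in $\F_N$ with the sensitivity indices $\sigma_{\bu}^2$. We compare $\Lambda_N$ with $\|\bs\|_1=\sum\sigma_{\bu}$ and with
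\[
 R(\bs)=\sum_{i\in\D}\Big(\sum_{\bu\ni i}\sigma_{\bu}^2\Big)^{1/2},\qquad
 H(\bs)=\min_\pi\sum_{i\in\D}\Big(\sum_{\pi(\bu)=i}\sigma_{\bu}^2\Big)^{1/2},
\]
where the minimum is over all maps with $\pi(\bu)\in\bu$. In $R$ a term is charged to all of its variables, and in $H$ to only one. Up to a factor $s$, the quantity $H$ is the overlapping group lasso norm of \cite{JOV}.

\subsection{Two Constructions}

Let $\psi(x)=\frac12\big(x-\int t\,\tilde\omega(t)\dd t\big)$. It has mean zero, $|\psi|\le1$ and $\|\psi\|_2^2\ge c_0/6$. The first construction is the classical one with random signs, cf.\ \cite{Var,Blei}.

\begin{lemma}\label{lem:signs}
For every profile $\bs$ there is an $f\in\F_2$ with this profile and $\|f\|_\infty\lesssim R(\bs)$.
\end{lemma}

\begin{proof}
Put $t_{\bu}=\sigma_{\bu}\|\psi\|_2^{-|\bu|}$. For every choice of signs, $f=\sum_{\bu}\varepsilon_{\bu}t_{\bu}\prod_{i\in\bu}\psi(x_i)$ has the profile $\bs$. With independent standard Gaussian variables $\gamma_{\bu},\gamma_i'$, consider for $\z\in[-1,1]^d$
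\[
 X_{\z}=\sum_{\bu}\gamma_{\bu}t_{\bu}\prod_{i\in\bu}z_i,\qquad
 Y_{\z}=\sum_i\gamma_i'z_i\Big(s\sum_{\bu\ni i}t_{\bu}^2\Big)^{1/2}.
\]
We have $(\prod_{\bu}z_i-\prod_{\bu}z_i')^2\le s\sum_{i\in\bu}(z_i-z_i')^2$, so the increments of $X$ have no larger variance than those of $Y$. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} gives $\E\sup X\le\E\sup Y\lesssim R(\bs)$. Since $X_{\bm0}=0$ and $X$ is symmetric, $\E\sup|X|\le2\,\E\sup X$. By Jensen's inequality, replacing the $\gamma_{\bu}$ by their signs increases $\E\sup|X|$ by at most a factor $\sqrt{\pi/2}$.
\end{proof}

In the second construction, the value of one variable selects the terms that are switched on. This is the idea of the address function, see \cite{NS}. We need polynomial selectors.

\begin{lemma}\label{lem:sel}
For every $N\ge2$ there are an integer $q$ with $N\lesssim q\le N$ and univariate polynomials $g_1,\dots,g_q$ of degree less than $N$ and mean zero such that $\sum_a|g_a|\le1$ on $[-1,1]$ and $\|g_a\|_2^2\gtrsim1/q$ for all $a$. For $N=2$ we have $q=1$.
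\end{lemma}

\begin{proof}
If $N<512/c_0$, take $q=1$ and $g_1=\psi$. Otherwise $N\ge1024$, because $c_0\le1/2$. Let $K_N(\theta)=\sum_{|k|<N}(1-|k|/N)\cos k\theta\ge0$ be the Fej\'er kernel, let $\theta_a=(2a-1)\pi/(2N)$, and define
\[
 p_a(\cos\theta)=\frac{K_N(\theta-\theta_a)+K_N(\theta+\theta_a)}{2N},\qquad a=1,\dots,N.
\]
These are nonnegative polynomials of degree less than $N$. Their sum is $1$, since the $2N$ points $\pm\theta_a$ are equispaced on the circle.

For $|\theta-\theta_a|\le1/N$ we have $p_a(\cos\theta)\ge1/4$. At least $N/2-1$ of the $\theta_a$ lie in $[\pi/4,3\pi/4]$. For those, the corresponding $x$-interval has length at least $1/N$, so $\|p_a\|_2^2\ge c_0/(16N)$. The means $m_a$ of the $p_a$ sum to $1$, so at most $N/4$ of them exceed $4/N$. Hence at least $N/8$ indices satisfy
\[
 \|p_a-m_a\|_2^2\ge\frac{c_0}{16N}-\frac{16}{N^2}\ge\frac{c_0}{32N}.
\]
For these we take $g_a=(p_a-m_a)/2$ and renumber.
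\end{proof}

\begin{lemma}\label{lem:addr}
For every profile $\bs$ and $2\le N<\infty$ there is an $f\in\F_N$ with this profile and $\|f\|_\infty\lesssim H(\bs)+N^{-1/2}\|\bs\|_1$.
\end{lemma}

\begin{proof}
Let $\pi$ attain $H(\bs)$ and fix $i\in\D$. Consider the sets $\bu$ with $\pi(\bu)=i$ and $\sigma_{\bu}>0$. Let $W$ be the sum of their $\sigma_{\bu}^2$ and $S$ the sum of their $\sigma_{\bu}$. We give each of them a nonempty set $A_{\bu}\subseteq\{1,\dots,q\}$ and the amplitude $t_{\bu}=\sigma_{\bu}(q/|A_{\bu}|)^{1/2}$.

The terms with $q\sigma_{\bu}^2\ge W$ receive pairwise disjoint sets of size $\lfloor q\sigma_{\bu}^2/W\rfloor$, so that $t_{\bu}\le\sqrt{2W}$. Each other term receives a single element, so that $t_{\bu}=\sqrt q\,\sigma_{\bu}<\sqrt W$. We place these terms one after another on an element whose total amplitude from terms of this second kind is currently smallest. Then, for every $a$,
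\[
 \sum_{\bu\colon a\in A_{\bu}}t_{\bu}\le\sqrt{2W}+\sqrt W+q^{-1/2}S .
\]
By averaging over signs, some sum $g_{\bu}=\sum_{a\in A_{\bu}}\pm g_a$ satisfies $\|g_{\bu}\|_2^2\gtrsim|A_{\bu}|/q$. We set
\[
 f_{\bu}=\sigma_{\bu}\,\frac{g_{\bu}(x_i)}{\|g_{\bu}\|_2}\prod_{j\in\bu\setminus\{i\}}\frac{\psi(x_j)}{\|\psi\|_2}.
\]
This function has mean zero in each variable and norm $\sigma_{\bu}$, and $|f_{\bu}|\lesssim t_{\bu}\sum_{a\in A_{\bu}}|g_a(x_i)|$. Therefore $\sum_{\pi(\bu)=i}|f_{\bu}|\lesssim\sqrt W+N^{-1/2}S$. Summing over $i$ proves the claim.
\end{proof}

\subsection{Large Bandwidth}

Integrating Lemma~\ref{lem:point} does not bound $R(\bs)$, because the variance of a term may come from a set of small measure. We use instead that the lemma holds at every point, and assemble one point from the rare events of many independent points.

\begin{lemma}\label{lem:super}
Let $f\in\F_\infty$ with $\|f\|_\infty\le1$. If $w_{\bu}\ge0$ and $\sum_{\bu\ni i}w_{\bu}^2\le1$ for every $i\in\D$, then $\sum_{\bu}w_{\bu}\sigma_{\bu}\le16\sqrt s\,\kappa$.
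\end{lemma}

\begin{proof}
We omit the terms with $\sigma_{\bu}=0$ and put
\[
 \phi_{\bu}=w_{\bu}|f_{\bu}|/\sigma_{\bu},\qquad G_i=\sum_{\bu\ni i}\phi_{\bu}^2,\qquad \mu_{\bu}=\min_{i\in\bu}G_i .
\]
With $\x$ distributed according to $\omega$, we have $\E G_i\le1$, and the sum to be estimated is $\E\sum_{\bu}\phi_{\bu}|f_{\bu}|$.

At a given point, assign each term with $\mu_{\bu}\le2s$ to a variable $i\in\bu$ with $G_i\le2s$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:point}, these terms contribute at most $\sqrt{2s}\,\kappa$. For $t\ge2s$ let
\[
 B(t)=\E\sum_{\bu}\phi_{\bu}|f_{\bu}|\,\bm1_{\{t<\mu_{\bu}\le2t\}} .
\]
Take $m=\lfloor t/(2s)\rfloor+1$ independent points $\x^1,\dots,\x^m$. Call $i$ \emph{large} in $\x^r$ if $G_i(\x^r)>t$. This has probability at most $1/t$. Define $z_i=x_i^r$ if $\x^r$ is the only point in which $i$ is large, and $z_i=x_i^1$ if there is no such $r$.

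We keep the pair $(\bu,r)$ if $t<\mu_{\bu}(\x^r)\le2t$ and no $i\in\bu$ is large in any of the other points. Given $\x^r$, the second condition has probability at least $1-s(m-1)/t\ge1/2$. Hence
\[
 \E\sum_{(\bu,r)\text{ kept}}\phi_{\bu}(\x^r)|f_{\bu}(\x^r)|\ge\frac m2B(t).
\]
For a kept pair, every $i\in\bu$ is large in $\x^r$ only, so $\z_{\bu}=\x^r_{\bu}$. Assign the pair to some $i\in\bu$ with $G_i(\x^r)\le2t$. All pairs assigned to $i$ have the same $r$. Their contribution is thus at most $\sqrt{2t}\,(\sum_{\bu\ni i}f_{\bu}(\z)^2)^{1/2}$.

Lemma~\ref{lem:point} at the point $\z$ now gives $mB(t)/2\le\sqrt{2t}\,\kappa$, and so $B(t)\le4\sqrt2\,s\kappa/\sqrt t$. The sum over $t=2^{j+1}s$, $j\ge0$, is less than $14\sqrt s\,\kappa$.
\end{proof}

\begin{theorem}\label{thm:large}
For every profile $\bs$ and $2\le N\le\infty$ we have $H(\bs)\le16s^{3/2}\kappa\,\Lambda_N(\bs)$. If $N\ge d^{s-1}$, and in particular if $N=\infty$, then
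\[
 \Lambda_N(\bs)\asymp H(\bs).
\]
\end{theorem}

\begin{proof}
Let $f\in\F_\infty$ with $\|f\|_\infty\le1$ have the profile $\bs$, and omit the terms with $\sigma_{\bu}=0$. Choose $\bm\lambda\in[0,\infty)^d$ to minimize
\[
 \sum_i\lambda_i+\sum_{\bu}\frac{\sigma_{\bu}^2}{\lambda_{\bu}},\qquad\text{where }\lambda_{\bu}=\sum_{i\in\bu}\lambda_i .
\]
With $w_{\bu}=\sigma_{\bu}/\lambda_{\bu}$, the optimality conditions read $\sum_{\bu\ni i}w_{\bu}^2\le1$, with equality if $\lambda_i>0$. Hence $\sum_{\bu}w_{\bu}\sigma_{\bu}=\sum_{\bu}\lambda_{\bu}w_{\bu}^2=\sum_i\lambda_i$.

Let $\pi(\bu)$ be an element of $\bu$ with the largest $\lambda_i$. Then $\sigma_{\bu}\le s\lambda_{\pi(\bu)}w_{\bu}$, which gives $H(\bs)\le s\sum_i\lambda_i$. Lemma~\ref{lem:super} and homogeneity prove the first claim.

Each $i$ lies in at most $d^{s-1}$ of the sets $\bu$. By the Cauchy--Schwarz inequality, $\|\bs\|_1\le d^{(s-1)/2}H(\bs)$. The second claim now follows from Lemma~\ref{lem:addr}, applied with any finite bandwidth if it is at least $d^{s-1}$, and from $\Lambda_\infty\le\Lambda_N$.
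\end{proof}

\subsection{Pairwise Interactions}

For $s=2$, the two constructions together are optimal for every profile and every bandwidth. For a family $E$ of terms, let $\bs_E$ agree with $\bs$ on $E$ and vanish elsewhere. The proof uses a lower bound for sums of independent variables in the spirit of \cite{JS}.

\begin{theorem}\label{thm:pair}
Let $s=2$ and $2\le N<\infty$. For every profile $\bs$,
\[
 \Lambda_N(\bs)\asymp H(\bs)+\min_E\Big(R(\bs_E)+N^{-1/2}\|\bs-\bs_E\|_1\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound, add the function from Lemma~\ref{lem:signs} for $\bs_E$ and the function from Lemma~\ref{lem:addr} for $\bs-\bs_E$. They have no nonzero term in common.

For the lower bound, let $f\in\F_N$ with $\|f\|_\infty\le1$ have the profile $\bs$. By Theorem~\ref{thm:large} it suffices to find $E$ for which the bracket is $\lesssim1$. We use Lemma~\ref{lem:dens}, and all expectations refer to $\nu$. For $i\ne j$ write $b_{ij}=b_{\{i,j\}}$ and $Y_{ij}(x_j)=\int a_{\{i,j\}}\dd\nu(x_i)$. Then $\E Y_{ij}=b_{ij}$ and $0\le Y_{ij}\le2Nb_{ij}$.

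Let $A\subseteq\D$ and fix the variables outside $A$. For each $i\in A$ choose $x_i$ such that $\sum_{j\notin A}a_{\{i,j\}}$ is at least its mean over $x_i$. Then \eqref{eq:a1} gives $\sum_{i\in A}(\sum_{j\notin A}Y_{ij})^{1/2}\le1$. Put $Z_i=\sum_{j\ne i}Y_{ij}$, and read $0/0$ as $0$. We have $(\sum_{j\notin A}Y_{ij})^{1/2}\ge\sum_{j\notin A}Y_{ij}/\sqrt{Z_i}$, and averaging over all $A$ yields $\sum_i\sqrt{Z_i}\le4$. Thus the numbers $\mu_i=\E\sqrt{Z_i}$ satisfy $\sum_i\mu_i\le4$.

If $\mu_i=0$, all $b_{ij}$ vanish. Otherwise, by Markov's inequality, the event $Z_i-Y_{ij}\le4\mu_i^2$ has probability at least $1/2$. It is independent of $Y_{ij}$, so
\[
 \mu_i=\sum_j\E\frac{Y_{ij}}{\sqrt{Z_i}}\ge\frac12\sum_j\frac{b_{ij}}{\sqrt{2Nb_{ij}+4\mu_i^2}} .
\]
Call $j$ \emph{light} for $i$ if $Nb_{ij}\le2\mu_i^2$, and \emph{heavy} otherwise. It follows that
\[
 \sum_{j\text{ light}}b_{ij}\le6\mu_i^2,\qquad \sum_{j\text{ heavy}}\sqrt{b_{ij}}\le4\sqrt N\,\mu_i .
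\]
Let $E$ consist of all singletons and of the pairs in which each element is light for the other. From \eqref{eq:a1} we also have $\sum_i\sqrt{b_{\{i\}}}\le1$. Summing over $i$ gives $R(\bs_E)\lesssim1$ and $\|\bs-\bs_E\|_1\lesssim\sqrt N$.
\end{proof}

\section{Size of the Active Set}\label{sec:act}

We return to arbitrary $s$ and $N$. Now several variables may jointly select a term, and one variable may take part in several selections. The following inequality shows that the factor $N$ is paid only once for each selecting variable.

\subsection{An Inequality for Nonnegative Arrays}

Let $L=\{1,\dots,\ell\}$, let $D_1,\dots,D_\ell$ be disjoint sets of coordinates, and let $\nu$ be a probability measure on $[-1,1]$. For $\bi=(i_1,\dots,i_\ell)\in D_1\times\dots\times D_\ell$ we write $\x_{\bi}=(x_{i_1},\dots,x_{i_\ell})$. Step 2 of the next proof is a second moment estimate familiar from $U$-statistics, cf.\ \cite{GLZ}. Step 3 is a pointwise form of the submodularity of entropy.

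\begin{lemma}\label{lem:array}
Let $a_{\bi}\colon[-1,1]^\ell\to[0,\infty)$ be bounded Borel functions, and let $K\ge1$ and $\tau>0$. Suppose that, at every point,
\begin{align}
 \sum_{j\in D_k}\Big(\sum_{\bi\colon i_k=j}a_{\bi}(\x_{\bi})\Big)^{1/2}&\le1&&\text{for all }k\in L,\label{eq:h1}\\
 \int a_{\bi}(\y)\dd\nu(\y_{L\setminus\bw})&\le K^{|\bw|}\tau&&\text{for all }\bi\text{ and }\bw\subseteq L.\label{eq:h2}
\end{align}
Then, with $\theta=2\cdot9^\ell$ and $\Gamma_\ell=\ell^2\,2^{\ell+3}\,\theta^{\ell^2+1}$,
\[
 B:=\sum_{\bi}\int a_{\bi}\dd\nu\le\Gamma_\ell\,\beta,\qquad\text{where }\beta=\max_{1\le r\le\ell}\,(K^{\ell-r}\tau)^{1/(r+1)} .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$ and suppose that $B>\Gamma_\ell\beta$. For $\bw\subseteq\bv\subseteq L$ define
\[
 A_{\bv,\bw}(\bi,\y)=\sum_{\bi'\colon\bi'_{\bv}=\bi_{\bv}}\int a_{\bi'}(\y)\dd\nu(\y_{L\setminus\bw}).
\]
Let $\mathbb Q$ be the probability measure on the pairs $(\bi,\y)$ that has the density $a_{\bi}(\y)/B$ with respect to the product of counting measure and $\nu$. Then $p_{\bv,\bw}=A_{\bv,\bw}/B$ is the marginal density of $(\bi_{\bv},\y_{\bw})$. It is positive $\mathbb Q$-almost surely.

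\emph{Step 1: the marginal densities are at most one.} Let $\emptyset\ne\bw\ne L$, and fix $\bi_{\bw}$ and $\y_{\bw}$. The resulting array has $\ell-|\bw|$ indices. It satisfies \eqref{eq:h1}, and it satisfies \eqref{eq:h2} with $K^{|\bw|}\tau$ in place of $\tau$. Its value of $\beta$ is therefore at most the present one. By induction, $A_{\bw,\bw}\le\Gamma_\ell\beta<B$. Since $A_{\emptyset,\emptyset}=B$ and $A_{\bv,\bw}\le A_{\bw,\bw}$, we obtain
\begin{equation}\label{eq:pos}
 p_{\bv,\bw}\le1\qquad\text{whenever }\bw\ne L .
\end{equation}
For $\ell=1$ only $\bw=\emptyset$ occurs, and no induction hypothesis is needed.

\emph{Step 2: every position has a large marginal density.} Put $t=B^2/(\ell^22^{\ell+3})$ and fix $k\in L$. Let $E_k$ be the set of $(\bi,\y)$ with $A_{\bv,\bv\setminus\{k\}}(\bi,\y)\le t$ for all $\bv\ni k$. This condition does not involve $y_k$. Define
\[
 \bar a_{\bi}(\y)=\bm1_{E_k}(\bi,\y)\int a_{\bi}(\y)\dd\nu(y_k),\qquad
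 Z_j(\x)=\sum_{\bi\colon i_k=j}\bar a_{\bi}(\x_{\bi}),\quad j\in D_k .
\]
Fix the variables outside $D_k$. For each $j\in D_k$ we can choose $x_j$ such that the inner sum in \eqref{eq:h1} is at least its mean over $x_j$. Hence $\sum_j\sqrt{Z_j}\le1$ everywhere.

Let $\x$ have the distribution $\nu$. In the expansion of $\E Z_j^2$, group the pairs $(\bi,\bi')$ by the set $\bv\ni k$ of positions in which they agree. For fixed $\bi$ and $\bv$, the sum of the $\bar a_{\bi'}(\x_{\bi'})$ has conditional expectation at most $A_{\bv,\bv\setminus\{k\}}(\bi,\x_{\bi})$ given $\x_{\bi}$. This is at most $t$ wherever $\bar a_{\bi}\ne0$. Thus $\E Z_j^2\le2^{\ell-1}t\,\E Z_j$.

H\"older's inequality $(\E Z_j)^3\le(\E\sqrt{Z_j})^2\,\E Z_j^2$ gives $\E Z_j\le(2^{\ell-1}t)^{1/2}\,\E\sqrt{Z_j}$. Consequently
\[
 \mathbb Q(E_k)=\frac1B\sum_j\E Z_j\le\frac{(2^{\ell-1}t)^{1/2}}{B}=\frac1{4\ell}.
\]

\emph{Step 3: choice of a point.} For two pairs $(\bv,\bw)$ and $(\bv',\bw')$, the ratio
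\[
 \frac{p_{\bv,\bw}\;p_{\bv',\bw'}}{p_{\bv\cup\bv',\bw\cup\bw'}\;p_{\bv\cap\bv',\bw\cap\bw'}}
\]
has $\mathbb Q$-expectation at most $1$. Indeed, the first factor of the denominator cancels against the density. Integrating out the coordinates that belong to only one of the two pairs then leaves the integral of $p_{\bv\cap\bv',\bw\cap\bw'}$.

There are $9^\ell$ such ratios. By Markov's inequality, all are at most $\theta$ with probability at least $1/2$. We can therefore fix a point $(\bi,\y)$ outside $E_1\cup\dots\cup E_\ell$ at which all marginal densities are positive and all ratios are at most $\theta$. At this point, $h=-\log p$ satisfies
\begin{equation}\label{eq:sub}
 h(\bv\cup\bv',\bw\cup\bw')+h(\bv\cap\bv',\bw\cap\bw')\le h(\bv,\bw)+h(\bv',\bw')+\log\theta .
\end{equation}

\emph{Step 4: a covering of $L$.} For $k\in L$, let $\bv_k$ minimize
\[
 \Phi_k(\bv)=h(\bv,\bv\setminus\{k\})-|\bv|^2\log\theta
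\]
over the sets $\bv\ni k$. As our point is not in $E_k$,
\begin{equation}\label{eq:small}
 h(\bv_k,\bv_k\setminus\{k\})\le\log(B/t)+\ell^2\log\theta .
\end{equation}
We claim that
\begin{equation}\label{eq:nest}
 k\in\bv_j\ \text{ and }\ j\notin\bv_k\quad\Longrightarrow\quad\bv_k\subseteq\bv_j .
\end{equation}
Under these assumptions, the union of $\bv_j\setminus\{j\}$ and $\bv_k\setminus\{k\}$ is $(\bv_j\cup\bv_k)\setminus\{j\}$, and their intersection is $(\bv_j\cap\bv_k)\setminus\{k\}$. If $\bv_k\not\subseteq\bv_j$, neither set contains the other, and so $|\bv_j\cup\bv_k|^2+|\bv_j\cap\bv_k|^2\ge|\bv_j|^2+|\bv_k|^2+2$. Then \eqref{eq:sub} gives
\[
 \Phi_j(\bv_j\cup\bv_k)+\Phi_k(\bv_j\cap\bv_k)\le\Phi_j(\bv_j)+\Phi_k(\bv_k)-\log\theta,
\]
which contradicts minimality. This proves \eqref{eq:nest}.

Call $J\subseteq L$ \emph{independent} if $\bv_k\cap J=\{k\}$ for all $k\in J$. Choose an independent set $J$ for which $\bigcup_{k\in J}\bv_k$ has the largest cardinality. If some $j$ were not in this union, then $\{j\}\cup(J\setminus\bv_j)$ would be independent, and by \eqref{eq:nest} its union would be strictly larger. Hence the sets $\bv_k$, $k\in J$, cover $L$, and the sets $\bv_k\setminus\{k\}$ have the union $L\setminus J$.

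\emph{Step 5: conclusion.} Let $r=|J|\ge1$. We join the pairs $(\bv_k,\bv_k\setminus\{k\})$, $k\in J$, one at a time by means of \eqref{eq:sub}. The intersection terms are nonnegative by \eqref{eq:pos}, since their second components lie in $L\setminus J$. With \eqref{eq:small} we get
\[
 h(L,L\setminus J)\le r\log\big(B\,\theta^{\ell^2+1}/t\big)=r\log(\Gamma_\ell/B).
\]
Together with \eqref{eq:h2} this yields
\[
 B^{r+1}\Gamma_\ell^{-r}\le A_{L,L\setminus J}(\bi,\y)\le K^{\ell-r}\tau\le\beta^{r+1}.
\]
Thus $B\le\Gamma_\ell\beta$, contrary to our assumption.
\end{proof}

\subsection{Thresholding}

We first bound the variance that is lost when all small terms are removed.

\begin{theorem}\label{thm:thr}
Let $2\le N<\infty$ and $f\in\F_N\cup\mathcal S_N$ with $\|f\|_\infty\le1$. For $\tau>0$ put $\Psi(\tau)=\tau^{1/(s+1)}+(N^{s-1}\tau)^{1/2}$. Then
\[
 \sum_{\bu\colon\sigma_{\bu}^2\le\tau}\sigma_{\bu}^2\lesssim\Psi(\tau)
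 \qquad\text{and}\qquad
 \big|\{\bu\colon\sigma_{\bu}^2>\tau\}\big|\lesssim\frac{\Psi(\tau)}\tau .
\]
\end{theorem}

\begin{proof}
As $\sigma^2(f)\le1$, we may assume $\tau\le1$. Fix $\ell\le s$ and consider the terms of order $\ell$ with $\sigma_{\bu}^2\le\tau$. Under a uniformly random partition of $\D$ into $D_1,\dots,D_\ell$, such a set $\bu$ meets every part with probability $\ell!/\ell^\ell$. We fix a partition for which the sets meeting every part carry at least this fraction of the variance under consideration.

For these sets we take the functions $a_{\bu}$ of Lemma~\ref{lem:dens}, and we set the other entries of the array to zero. By \eqref{eq:a1} and \eqref{eq:a2}, Lemma~\ref{lem:array} applies with $K=2N$. The expression
\[
 (K^{\ell-r}\tau)^{1/(r+1)}=K^{-1}(K^{\ell+1}\tau)^{1/(r+1)}
\]
is monotone in $r$, so its maximum is attained at $r=1$ or $r=\ell$. Hence $\beta\lesssim\Psi(\tau)$. Summing over $\ell$ proves the first claim.

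It follows that the number of terms with $2^j\tau<\sigma_{\bu}^2\le2^{j+1}\tau$ is $\lesssim\Psi(2^{j+1}\tau)/(2^j\tau)\lesssim2^{-j/2}\Psi(\tau)/\tau$. Summing over $j\ge0$ proves the second claim.
\end{proof}

\begin{remark}
Let $f\in\F_N$ be nonconstant, $N<\infty$, and put $\gamma=\|f-f_\emptyset\|_\infty^2/\sigma^2(f)$. After rescaling, the theorem reads
\[
 \sum_{\bu\colon\varrho(\bu,f)\le\varepsilon}\varrho(\bu,f)\lesssim\gamma^{s/(s+1)}\varepsilon^{1/(s+1)}+(\gamma N^{s-1}\varepsilon)^{1/2}.
\]
This applies to the polynomial computed in the first step of \cite{PS}, whatever the nodes were. It bounds the share of variance outside the active set with threshold $\varepsilon$, and $d$ enters only through $\gamma$.
\end{remark}

Let $n(d,s,N,\delta)$ be the least $n$ such that every $f\in\F_N$ with $\|f\|_\infty\le1$ has a downward closed family $U\ni\emptyset$ with $|U|\le n$ and $\|f-\mathrm T_Uf\|_2^2\le\delta$.

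\begin{theorem}\label{thm:count}
There is a $\delta_0>0$, depending only on $s$ and $c_0$, such that for all $d\ge s$, $2\le N\le\infty$ and $0<\delta\le\delta_0$,
\[
 n(d,s,N,\delta)\asymp\min\{d,\delta^{-1}\}\cdot\min\{d,N+\delta^{-1}\}^{s-1}.
\]
The upper bound holds for all $\delta\le1$, and also for $\mathcal S_N$ in place of $\F_N$.
\end{theorem}

\begin{proof}
Closing a family downwards multiplies its size by at most $2^s$, so we may ignore this condition.

\emph{Upper bound.} If $d\le\delta^{-1}$, we keep all terms. Their number is $\lesssim d^s$.

Next let $\delta^{-1}<d\le N+\delta^{-1}$. By Theorem~\ref{thm:large} there is a map $\pi$ such that the numbers $W_i=\sum_{\pi(\bu)=i}\sigma_{\bu}^2$ satisfy $\sum_i\sqrt{W_i}\le C$. We keep the terms with $W_{\pi(\bu)}>(\delta/C)^2$. The others have total variance at most $(\delta/C)\sum_i\sqrt{W_i}\le\delta$. At most $C^2/\delta$ variables have $W_i>(\delta/C)^2$, and each lies in at most $d^{s-1}$ terms.

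Finally let $d>N+\delta^{-1}$. For $\tau=c\,\delta^2(N+\delta^{-1})^{1-s}$ we have $\Psi(\tau)\le(c^{1/(s+1)}+c^{1/2})\,\delta$. We keep the terms with $\sigma_{\bu}^2>\tau$. If $c$ is small, Theorem~\ref{thm:thr} shows that the squared error is at most $\delta$. The number of kept terms is $\lesssim\delta/\tau\asymp\delta^{-1}(N+\delta^{-1})^{s-1}$.

\emph{Lower bound.} Let $D=\lfloor d/s\rfloor$, and label $sD$ of the variables as $x_{k,a}$ with $1\le k\le s$ and $1\le a\le D$. Put $m=\min\{D,\lfloor\delta_0/\delta\rfloor\}\ge1$, where $\delta_0$ is fixed below.

For the first example, let $\sigma_{\bu}=c\,m^{-(s+1)/2}$ on the $m^s$ sets $\{(1,a_1),\dots,(s,a_s)\}$ with all $a_k\le m$, and let $\sigma_{\bu}=0$ otherwise. Then $R(\bs)=sc$. For small $c$, Lemma~\ref{lem:signs} gives an $f\in\F_2$ with this profile and $\|f\|_\infty\le1$. Omitting at least half of its terms costs a squared error $\gtrsim1/m$.

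For the second example, apply Lemma~\ref{lem:sel} with the bandwidth $\max\{2,\min\{N,D\}\}$. This gives $q\le D$ with $q\gtrsim\min\{d,N\}$. Let
\begin{equation}\label{eq:tree}
 f(\x)=\frac1m\sum_{a_1=1}^m\ \sum_{a_2,\dots,a_s=1}^q\ \psi(x_{s,a_s})\prod_{k=1}^{s-1}g_{a_{k+1}}(x_{k,a_k}).
\end{equation}
Summing absolute values over $a_s,a_{s-1},\dots,a_1$ in this order shows that $\|f\|_\infty\le1$. The $mq^{s-1}$ summands belong to different sets of variables and have mean zero in each variable, so they are the ANOVA terms of $f$. Each has variance $\gtrsim m^{-2}q^{1-s}$. Again, omitting at least half of them costs $\gtrsim1/m$.

The constants in these two estimates do not depend on $\delta_0$, and $1/m\ge\delta/\delta_0$. For small $\delta_0$, both errors therefore exceed $\delta$. Hence $n(d,s,N,\delta)\ge\frac12m\max\{m,q\}^{s-1}$. Since $m\gtrsim\min\{d,\delta^{-1}\}$, this is the asserted bound.
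\end{proof}

The additive form $N+\delta^{-1}$ allows us to remove the bandwidth altogether for Lipschitz functions.

\begin{corollary}\label{cor:lip}
Consider the functions $f\in\F_\infty$ with $\|f\|_\infty\le1$ that have Lipschitz constant at most $1$ in each variable separately. For $0<\delta\le\delta_0$, the worst-case number of terms needed for squared error $\delta$ is $\asymp\min\{d,\delta^{-1}\}^s$.
\end{corollary}

\begin{proof}
The first example in the previous proof is bounded by $1$ and affine in each variable. It thus belongs to the class and gives the lower bound.

For the upper bound, let $Q_i$ be the conditional expectation in $x_i$ with respect to $N$ intervals of equal length. Then $g=Q_1\cdots Q_df$ lies in $\mathcal S_N$, and $\|g\|_\infty\le1$. The $Q_i$ are commuting orthogonal projections, $|f-Q_if|\le2/N$, and $f-Q_if$ is orthogonal to all functions that do not depend on $x_i$. By Lemma~\ref{lem:point},
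\[
 \|f-g\|_2^2\le\sum_i\|f-Q_if\|_2^2=\sum_i\Big\langle f-Q_if,\sum_{\bu\ni i}f_{\bu}\Big\rangle\le\frac{2\kappa}N .
\]
Take $N=\lceil8\kappa/\delta\rceil$, and choose $U$ for $g$ with squared error $\delta/4$ by Theorem~\ref{thm:count}. Then $|U|\lesssim\min\{d,\delta^{-1}\}^s$, and $\|f-\mathrm T_Uf\|_2\le\|f-g\|_2+\|g-\mathrm T_Ug\|_2\le\sqrt\delta$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Equal Sensitivity Indices}

Let $s=2$ and $\sigma^2(f)=1$, and let the variance be spread evenly over the edges of a graph on $\D$. For the complete graph, $H(\bs)\asymp R(\bs)\asymp\sqrt d$. So $\Lambda_N(\bs)\asymp\sqrt d$ at every bandwidth.

For a star, $H(\bs)=1$. Every leaf contributes its own $\sigma_{\bu}$ to $R$, so $R(\bs_E)\ge\|\bs_E\|_1$, and Theorem~\ref{thm:pair} gives
\[
 \Lambda_N(\bs)\asymp1+\sqrt{d/N}.
\]
Thus a function that is bounded by a fixed multiple of its standard deviation can have arbitrarily many equally important interactions with one variable, but only if the bandwidth is at least of the order of their number. In the Boolean case, no bounded function of order two has such a profile for large $d$.

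\subsection{Comparison with $\ell_p$ Estimates}

Let $p=2s/(s+1)$. An $\ell_p$ bound $C$ on a sequence guarantees squared error $\delta$ with about $(C^2/\delta)^s$ entries. On $\mathbb Z_N^s$ there are unimodular functions all of whose Fourier coefficients have modulus $N^{-s/2}$. So the constant in a coefficient inequality is at least $N^{1/2}$, and the resulting count is at least $N^s\delta^{-s}$.

For whole terms, the function \eqref{eq:tree} with $m=1$ and $d\ge sN$ has $\|\bs\|_p\gtrsim N^{(s-1)/(2s)}$. An $\ell_p$ inequality for the profile therefore leads at best to the order $N^{s-1}\delta^{-s}$. For $N\asymp\delta^{-1}$, the case used in Corollary~\ref{cor:lip}, the two counts are $\delta^{-2s}$ and $\delta^{1-2s}$, whereas the true order for large $d$ is $\delta^{-s}$.

\subsection{Small Terms of High Order}

The assumption that the terms of order greater than $s$ vanish cannot be replaced by the assumption that they carry a small fixed share of the variance. Take the Chebyshev weight and $f(\x)=\sin(d^{-1/2}\sum_ix_i)$. Its variance tends to a positive limit as $d\to\infty$. Since $f$ has Lipschitz constant $d^{-1/2}$ in each variable, the terms containing a given variable have total variance at most $1/d$. Hence the terms of order greater than $s$ carry at most $1/(s+1)$, but any $n$ terms carry at most $n/d$. For such a function our results apply to the truncation to order $s$, with the uniform norm of that truncation.

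\section{Summary}

We studied bounded functions without ANOVA terms of order greater than $s$, for product weights with a density bounded below. We determined the least uniform norm compatible with given sensitivity indices for all $s$ when $N\ge d^{s-1}$, and for all $N$ when $s=2$. For all $s$, $N$ and $d$ and small $\delta$, we found the order of the worst-case size of the active set. Thresholding the sensitivity indices attains this order when $d>N+\delta^{-1}$.

The constants grow quickly with $s$, and we have not tried to optimize them. A description of all attainable profiles for $s\ge3$ at intermediate bandwidths remains open.

\end{document}
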